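# A Short Proof of Outer-synchronization for Column-dominant Time-varying Neural Networks under Centralized and Decentralized Data-sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $l_1$ criterion of Lu, Zheng and Chen for outer-synchronization of sampled recurrent neural networks whose coefficients are bounded and uniformly column-dominant. A single splitting of the error equation reduces their centralized structure-dependent theorem to the triangle inequality. A telescoping sum then gives convergence for arbitrary separate clocks with steps at most $1/M$, where $M$ bounds the self-inhibition of the neurons. This contains their decentralized theorem once its sampling rule, which is degenerate as printed, is repaired. The same splitting proves their two state-dependent $l_1$ theorems and excludes Zeno behavior. Exact examples show the limits of these statements.

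**Keywords:** outer-synchronization, data-sampling, recurrent neural networks, diagonal dominance

## 1. Introduction

The global dynamics of recurrent neural networks have been a central topic since the work of Cohen and Grossberg (1983) and Hopfield (1984). When weights and inputs vary in time there may be no equilibrium, and one asks instead whether the network forgets its initial state. This property is called outer- or self-synchronization; see Liu, Lu and Chen (2011).

In a digital implementation, each neuron works with sampled states. Lu, Zheng and Chen (2016), cited below as LZC, studied this situation under a weighted column-dominance condition. Their main theorem says that sampling times computed from the coefficients give outer-synchronization. It has a centralized form (their Theorem 1) and a decentralized form (their Theorem 2). Their Theorems 3 and 4 treat sampling times computed from the states. The four theorems are given separate proofs.

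With a common clock, the sampled network is essentially a forward Euler scheme. Contraction of such schemes in weighted $l_1$ and $l_\infty$ norms is treated by Jafarpour et al. (2021, Theorem 2 and Lemma 7) and Davydov et al. (2023). Those arguments, like the one in LZC, estimate the whole state over one common step. With separate clocks there is no common step, and the estimate that LZC use in its place is false (Example 2). We know of no earlier complete proof in that case.

Our aim is to derive both forms of the main theorem from one observation. The difference $w$ of two trajectories and its held value $\hat w$ satisfy

$$\dot w=-M\hat w+f,\qquad \|f\|\le (M-\epsilon_0)\|\hat w\|,$$

with constants $M\ge\epsilon_0>0$. All nonlinearity, coupling and time dependence of the coefficients sit in $f$, so each neuron can be integrated along its own clock. The proof uses no matrix measure, derivative of a norm, or comparison theorem. It also removes one of the two step-size conditions of LZC and gives explicit exponential rates.

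The ingredients are familiar. Subtracting a multiple of the identity underlies uniformization of Markov chains (Jensen, 1953) and averaged fixed-point iterations (Borkar and Soumyanath, 1997; Jafarpour et al., 2021). The column estimate in Lemma 1 is a pointwise version of the one in LZC, so for a common clock our gain is one of economy. Balancing what each node loses against what it sends is used in the asynchronous diffusion algorithm of Hong (2012). Sections 4 and 5 follow the usual perturbation approach to event-triggered control (Tabuada, 2007; Seyboth et al., 2013). Our contribution is to combine the splitting with a neuron-by-neuron telescoping sum, so that different clocks need not be aligned.

Three points about scope should be stated.

- The decentralized structure-dependent rule printed in LZC never leaves time zero. We prove the theorem for two natural repairs, one of which is the rule with which their proof begins.
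- For the state-dependent rules, we bound the steps from below on every bounded time interval. The bound uniform in time asserted in Theorem 5 of LZC is false (Example 3).
- LZC also state, without proof, propositions under $l_2$ and $l_\infty$ dominance conditions. We do not treat these.

## 2. Preliminaries and problem formulation

Neuron $i\in\{1,\dots,n\}$ samples and broadcasts its state at times $0=t_0^i<t_1^i<\cdots$. Let $\sigma_i(t)$ be its latest sampling time not exceeding $t$. For a vector function $x$, put $\hat x_i(t)=x_i(\sigma_i(t))$. The network is

$$\dot u_i(t)=-\gamma_i(t)\hat u_i(t)+\sum_{j=1}^n a_{ij}(t)\,g_j\big(\hat u_j(t)\big)+I_i(t). \tag{1}$$

The functions $\gamma_i>0$, $a_{ij}$ and $I_i$ are bounded and piecewise continuous, and

$$0\le \frac{g_i(x)-g_i(y)}{x-y}\le G_i\qquad (x\ne y). \tag{2}$$

Sampling is *centralized* if $t_k^i=t_k$ for all $i$. The general case is *push-based decentralized* sampling. Solutions are continuous, are obtained by direct integration, and exist as long as the sampling times do not accumulate. Relations involving derivatives hold almost everywhere.

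**Definition 1.** System (1) reaches *outer-synchronization* if $w(t)=u(t)-v(t)\to0$ as $t\to\infty$ for any two solutions $u,v$. As in LZC, the two solutions use the same sampling times.

**Definition 2.** Fix weights $\xi_i>0$ and put $\|x\|=\sum_i\xi_i|x_i|$. With $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$, define the functions

$$d_j=\gamma_j-G_ja_{jj}^+,\qquad b_{ij}=G_j\frac{\xi_i}{\xi_j}|a_{ij}|,\qquad \mu_j=d_j-\sum_{i\ne j}b_{ij}.$$

Let $M$ and $N$ be constants such that $\gamma_j(t)-G_ja_{jj}^-(t)\le M$ and $\mu_j(t)\le N$ for all $j$ and $t$.

The column-dominance hypothesis of LZC is

$$\mu_j(t)\ge\epsilon_0>0\qquad\text{for all } j \text{ and all } t\ge0. \tag{H}$$

It implies $\epsilon_0\le\mu_j\le d_j\le M$.

**Lemma 1.** *Under* (H), *the function $f=\dot w+M\hat w$ satisfies*

$$\|f\|\le(M-\epsilon_0)\|\hat w\|. \tag{3}$$

*In particular, $\|\dot w\|\le 2M\|\hat w\|$.*

**Proof.** By (2), $g_j(\hat u_j)-g_j(\hat v_j)=m_j\hat w_j$ with $0\le m_j(t)\le G_j$. Hence

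$$f_i=(M-\gamma_i+a_{ii}m_i)\,\hat w_i+\sum_{j\ne i}a_{ij}m_j\hat w_j .$$

The coefficient of $\hat w_i$ lies in $[0,M-d_i]$. Taking absolute values and summing with weights $\xi_i$ gives $\|f\|\le\sum_j(M-\mu_j)\,\xi_j|\hat w_j|$. ∎

Since $\hat w_i$ is constant between two samples of neuron $i$, integration gives

$$w_i(t)=\big(1-M(t-t_k^i)\big)\,w_i(t_k^i)+\int_{t_k^i}^t f_i(s)\,ds,\qquad t_k^i\le t\le t_{k+1}^i. \tag{4}$$

## 3. Structure-dependent data-sampling principle

### 3.1. Centralized data-sampling

**Theorem 1.** *Assume* (H), *let $0<\epsilon_c\le\epsilon_0/M$, and set*

$$t_{k+1}=\sup\Big\{\tau\ge t_k:\ \min_j\int_{t_k}^t\mu_j(s)\,ds\le\epsilon_c\ \text{ for all } t\in(t_k,\tau]\Big\}. \tag{5}$$

*Then* (1) *reaches outer-synchronization, and $\|w(t)\|\le e^{-\epsilon_0t}\|w(0)\|$ for all $t\ge0$.*

**Proof.** Since $\epsilon_0\le\mu_j\le N$, we have $\epsilon_c/N\le t_{k+1}-t_k\le\epsilon_c/\epsilon_0\le1/M$. For $0\le r\le t_{k+1}-t_k$, equations (4) and (3) therefore give

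$$\|w(t_k+r)\|\le\big[(1-Mr)+(M-\epsilon_0)r\big]\,\|w(t_k)\|\le e^{-\epsilon_0r}\|w(t_k)\|.$$

Induction on $k$ finishes the proof. ∎

**Remark 1.** This is Theorem 1 of LZC without their additional assumptions $\epsilon_c<1$ and $N\epsilon_c\le\epsilon_0(2-\epsilon_c)$.

### 3.2. Push-based decentralized data-sampling

For separate clocks we apply the same triangle inequality, but sum over time before summing over neurons. No particular sampling rule is needed.

**Theorem 2.** *Assume* (H). *Suppose that $t_k^i\to\infty$ as $k\to\infty$ for each $i$, and that $t_{k+1}^i-t_k^i\le1/M$ for all $i,k$. Then* (1) *reaches outer-synchronization.*

**Proof.** The coefficient of $w_i(t_k^i)$ in (4) is nonnegative. So for $t_k^i\le t\le t_{k+1}^i$,

$$|w_i(t)|-|w_i(t_k^i)|\le\int_{t_k^i}^t\big(|f_i|-M|\hat w_i|\big)\,ds .$$

Adding these inequalities along the clock of neuron $i$ replaces $t_k^i$ by $0$. Now sum over $i$ with weights $\xi_i$ and use (3):

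$$\|w(t)\|-\|w(0)\|\le\int_0^t\big(\|f\|-M\|\hat w\|\big)\,ds\le-\epsilon_0\int_0^t\|\hat w\|\,ds .$$

Thus $\|\hat w\|$ is integrable on $[0,\infty)$. By Lemma 1 so is $\|\dot w\|$, and hence $w(t)$ has a limit. The held value $\hat w(t)$ has the same limit, and integrability forces that limit to be zero. ∎

It remains to check that the rule of LZC has steps at most $1/M$. Their equation (15) reads

$$t_{k+1}^j=\sup\Big\{\tau\ge t_k^j:\ \int_{t_k^j}^t d_j\,ds-\sum_{i\ne j}\int_{t_k^i}^{\tau}b_{ij}\,ds\ge\epsilon_d\ \text{ for all }t\in(t_k^j,\tau]\Big\}. \tag{6}$$

For $k=0$, letting $t\downarrow0$ shows that no $\tau>0$ qualifies. The inequality must be reversed, as in (5), so that a neuron samples when the threshold is reached. Also, $t_k^i$ cannot mean the sample of neuron $i$ with the same index $k$, because the conclusion is then false (Example 2).

We therefore let neuron $j$ sample as soon as

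$$Q_j(t):=\int_{\sigma_j(t)}^t d_j\,ds-\sum_{i\ne j}\int_{s_{ij}(t)}^t b_{ij}\,ds\ \ge\ \epsilon_d, \tag{7}$$

with either of the following lower limits.

- **(a)** $s_{ij}=\sigma_j$. Then $Q_j(t)=\int_{\sigma_j(t)}^t\mu_j\,ds$, the quantity with which the proof in LZC begins, in their equations (16) and (17).
- **(b)** $s_{ij}=\sigma_i$. This reads $t_k^i$ as the latest sample of neuron $i$, as in the network equation itself.

In case (b), one sample may trigger others at the same instant. Each neuron samples at most once at that instant, since its own sample makes $Q_j\le0$.

**Corollary 1** (Theorem 2 of LZC, with the rule repaired). *Assume* (H) *and let $0<\epsilon_d\le\epsilon_0/M$. Under rule* (7), *in either form, all steps lie in $[\epsilon_d/M,\ \epsilon_d/\epsilon_0]$ and* (1) *reaches outer-synchronization.*

**Proof.** The lower bound follows from $Q_j(t)\le M(t-\sigma_j(t))$, so the clocks are defined for all time. Fix $t$, take all samples due at $t$, and choose $j$ with $\sigma_j(t)$ smallest. Then $s_{ij}(t)\ge\sigma_j(t)$ for all $i$, and so

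$$\epsilon_0\big(t-\sigma_j(t)\big)\le\int_{\sigma_j(t)}^t\mu_j\,ds\le Q_j(t)<\epsilon_d .$$

Thus no held value is ever older than $\epsilon_d/\epsilon_0\le1/M$, and Theorem 2 applies. ∎

This completes the proof of both forms of the main theorem. Inserting an exponential weight gives a rate in the decentralized case as well.

**Proposition 1.** *Under the hypotheses of Theorem 2, $\|w(t)\|\le e^{-\epsilon_0t/2}\|w(0)\|$ for all $t\ge0$.*

**Proof.** Put $\lambda=\epsilon_0/2$ and let $t_k^i\le s\le t\le t_{k+1}^i$. The derivative of $e^{\lambda s}(1-M(s-t_k^i))$ is at most $-(M-\lambda)e^{\lambda s}$, and $e^{\lambda t}\le e^{\lambda/M}e^{\lambda s}$. Hence (4) gives

$$e^{\lambda t}|w_i(t)|-e^{\lambda t_k^i}|w_i(t_k^i)|\le\int_{t_k^i}^t e^{\lambda s}\big(e^{\lambda/M}|f_i|-(M-\lambda)|\hat w_i|\big)\,ds .$$

Summing as before, we obtain

$$e^{\lambda t}\|w(t)\|-\|w(0)\|\le\big[e^{\lambda/M}(M-2\lambda)-(M-\lambda)\big]\int_0^te^{\lambda s}\|\hat w\|\,ds .$$

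The bracket is nonpositive, because $y=\lambda/M\le\frac12$ satisfies $1-2y\le(1-y)^2\le e^{-y}(1-y)$. ∎

## 4. State-dependent data-sampling principle

Let $\Phi,\Psi_1,\dots,\Psi_n$ be positive, continuous, decreasing functions on $[0,\infty)$ that tend to zero. The centralized and decentralized state-dependent rules of LZC are

$$t_{k+1}=\sup\big\{\tau\ge t_k:\ \|w(t)-w(t_k)\|\le\Phi(t)\ \text{ for all }t\in[t_k,\tau)\big\}, \tag{8}$$

$$t_{k+1}^i=\sup\big\{\tau\ge t_k^i:\ |w_i(t)-w_i(t_k^i)|\le\Psi_i(t)\ \text{ for all }t\in[t_k^i,\tau)\big\}. \tag{9}$$

An infinite supremum means that no further sample is taken. Put $\Theta=\Phi$ for (8) and $\Theta=\sum_i\xi_i\Psi_i$ for (9). In both cases $\|\hat w-w\|\le\Theta$.

**Theorem 3** (Theorems 3 and 4 of LZC). *Assume* (H). *Under rule* (8) *or* (9), *system* (1) *reaches outer-synchronization, and*

$$\|w(t)\|\le e^{-\epsilon_0t}\|w(0)\|+2M\int_0^te^{-\epsilon_0(t-s)}\Theta(s)\,ds. \tag{10}$$

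**Proof.** We have $\dot w+Mw=f-M(\hat w-w)$. By (3), the norm of the right side is at most $(M-\epsilon_0)\|w\|+2M\Theta$. Variation of constants gives

$$\|w(t)\|\le z(t):=e^{-Mt}\|w(0)\|+\int_0^te^{-M(t-s)}\big[(M-\epsilon_0)\|w\|+2M\Theta\big]\,ds .$$

Then $\dot z=-Mz+(M-\epsilon_0)\|w\|+2M\Theta\le-\epsilon_0z+2M\Theta$. Integrating proves (10) on the interval of existence. Theorem 4 below uses only this much and shows that the interval is $[0,\infty)$. Since $\Theta\to0$, the right side of (10) tends to zero. ∎

## 5. Exclusion of Zeno behavior

For the structure-dependent rules, Section 3 already gives positive lower bounds on the steps: $\epsilon_c/N$ for (5) and $\epsilon_d/M$ for (7). For the state-dependent rules we have the following.

**Theorem 4.** *Assume* (H) *and put $R=\|w(0)\|+(1+2M/\epsilon_0)\Theta(0)$. Every step of neuron $i$ completed by time $T$ has length at least*

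$$\frac{\Phi(T)}{2MR}\quad\text{under (8)},\qquad\qquad \frac{\xi_i\Psi_i(T)}{2MR}\quad\text{under (9)}.$$

*Hence the sampling times do not accumulate, and the solutions exist on $[0,\infty)$.*

**Proof.** On the interval of existence, (10) gives $\|\hat w\|\le\|w\|+\Theta\le R$. Thus $\|\dot w\|\le2MR$ by Lemma 1. By continuity, the threshold is attained at each finite triggering time. Under (9), if $t_{k+1}^i\le T$, it follows that

$$\xi_i\Psi_i(T)\le\xi_i\big|w_i(t_{k+1}^i)-w_i(t_k^i)\big|\le2MR\,(t_{k+1}^i-t_k^i).$$

Under (8), likewise, $\Phi(T)\le\|w(t_{k+1})-w(t_k)\|\le2MR\,(t_{k+1}-t_k)$. ∎

## 6. Numerical examples

The examples are computed exactly. In all of them $g_i(x)=x$, $G_i=\xi_i=\gamma_i=1$ and $a_{ii}=0$, so we may take $M=N=1$.

**Example 1 (the step bound is sharp).** Let $n=2$ and $a_{12}=a_{21}=b\in(0,1)$. Then (H) holds with $\epsilon_0=1-b$. With a common step $h$ and $w(0)=(1,-1)$,

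$$w(kh)=\big(1-h(1+b)\big)^k\,w(0).$$

For any $h>1$, this diverges when $b$ is close to $1$. So the bound $1/M$ in Theorem 2 cannot be replaced by $c/M$ for any absolute constant $c>1$.

**Example 2 (the decentralized rule).** Let $n=2$, $a_{12}=\frac13$, $a_{21}=0$, $\epsilon_0=\frac23$ and $\epsilon_d=\frac13$. These values satisfy all the parameter conditions in Theorem 2 of LZC.

First reverse the inequality in (6), but keep the common index $k$. Then $t_k^1=k/3$, and the clock of neuron 2 satisfies

$$t_{k+1}^2-t_k^2-\tfrac13\big(t_{k+1}^2-\tfrac k3\big)=\tfrac13,\qquad\text{so}\qquad t_k^2=\tfrac13\big(k-1+(\tfrac32)^k\big).$$

Its steps $h_k=\frac13+\frac16(\frac32)^k$ tend to infinity and never equal $1$. Since $w_2(t_{k+1}^2)=(1-h_k)\,w_2(t_k^2)$, the error is unbounded whenever $w_2(0)\ne0$. Reversing the inequality alone therefore does not repair the rule.

Next use rule (7a). Neuron 1 samples at multiples of $\frac13$, and neuron 2 at multiples of $\frac12$. From $w(0)=(0,1)$ we get $w_1(\frac13)=\frac19$ and $w(\frac12)=(\frac4{27},\frac12)$. Inequality (16) of LZC asserts that

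$$\|w(t)\|\le\sum_j\Big|1-\int_{\sigma_j(t)}^t\mu_j\,ds\Big|\,\xi_j|\hat w_j(t)|.$$

At $t=\frac12$, the left side is $\frac8{54}+\frac12$ and the right side is $\frac5{54}+\frac12$. The one-step estimate for a common clock thus does not extend to separate clocks.

**Example 3 (no uniform lower bound for state-dependent steps).** Let $n=1$, $w(0)=1$ and $\Phi(t)=\frac12e^{-3t}$. While $w(t_k)>0$, the step $h_k=t_{k+1}-t_k$ of rule (8) is finite and satisfies $h_kw(t_k)=\Phi(t_{k+1})$.

Suppose $w(t_k)\ge e^{-2t_k}$, which holds for $k=0$. Then $h_k\le\frac12e^{-t_k}\le\frac12$, and so

$$w(t_{k+1})=(1-h_k)\,w(t_k)\ge e^{-2h_k}w(t_k)\ge e^{-2t_{k+1}}.$$

By induction, $h_k\le\frac12e^{-t_k}$ for all $k$. Theorem 4 gives $t_k\to\infty$, so $h_k\to0$. The dependence on $T$ in Theorem 4 cannot be removed.

## 7. Conclusions

Under uniform column dominance, the error of a sampled recurrent network obeys a constant-rate sampled decay plus a remainder of strictly smaller gain. With steps at most $1/M$, outer-synchronization follows from the triangle inequality for a common clock, and from a telescoping sum for separate clocks. This proves the centralized structure-dependent theorem of LZC under weaker assumptions, and their decentralized theorem with its rule repaired. The same splitting covers both state-dependent $l_1$ rules and excludes Zeno behavior.
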